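# The Cost of Incentives in Incremental Utility Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental elicitation allocates a resource from a few samples of each agent's utility curve, and its error is small when the curves are simple. We ask how much of this survives when agents may lie. For a fixed number of agents with monotone utilities over $m$ units of one resource, a cooperative provisioner matches the minimax regret of the best $k$ samples using $O(k\log m)$ queries. We prove that a truthful-in-expectation mechanism needs $\Omega(m)$ queries, or bits, merely to have regret that tends to zero with this benchmark. This holds already for two agents and $k=12$. If queries have a price and the aim is to minimize regret plus expense, then at small prices the best truthful competitive ratio is $m^{1/3}$ up to logarithmic factors, against $O(\log m)$ under cooperation. If instead a positive regret tolerance is announced in advance, a deterministic truthful mechanism with unrestricted payments comes within a factor $O(\log^2 m)$ of the fewest samples that certify it.

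## 1 Introduction

A self-managing computing system must divide resources among elements whose utility curves are expensive to evaluate. Boutilier, Das, Kephart, Tesauro and Walsh [3] proposed that a *provisioner* sample the curves of its *workload managers (WMs)* incrementally, until some allocation has small maximum regret. The effort then depends on the curves at hand, and can be far below the worst case.

Their WMs are cooperative, and they contrast this limited revelation with what economic mechanisms usually require. When WMs serve different business units or customers, honest answers need incentives. It is not clear that these should be costly. Payments make any exact optimizer truthful [11], and for a single resource there is a truthful-in-expectation approximation scheme [5]. In terms of worst-case approximation, cooperation appears to buy little.

We show that cooperation is exponentially valuable for incremental elicitation, and that its value depends on what the provisioner fixes in advance. Consider a fixed number $n\ge2$ of WMs with monotone utilities in $[0,1]$ over $m$ units. We compare the provisioner with a clairvoyant one, which knows the curves and only has to display samples that certify its regret. The table gives the overhead in each of three formulations.

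| Fixed in advance | Quantity compared | Cooperative | Truthful |
|---|---|---|---|
| Tolerance $\varepsilon>0$ | Queries to reach regret $\varepsilon$ | $O(\log m)$ | $O(\log^2m)$ |
| Query price $0<\kappa\le m^{-4}$ | Regret plus expense | $O(\log m)$ | $\tilde\Theta(m^{1/3})$ |
| Constant sample budget $k\ge2n+8$ | Queries to match the best $k$ samples | $O(\log m)$ | $\Theta(m)$ |

The lower bounds are our main contribution. They cover all truthful-in-expectation mechanisms, including those that discard resources or run a deficit. The last one persists if the clairvoyant regret need only be matched within some finite factor, however large. Both follow from one structural theorem: a nearly truthful mechanism that is accurate on step functions, and reasonable near them, must almost exactly optimize tiny perturbations of those functions.

Section 2 describes the allocation problem, and Section 3 adds incentives and discusses earlier work. We prove the structural theorem in Section 4 and derive the lower bounds in Section 5. Section 6 gives the elicitation strategies behind the upper bounds, and Section 7 lists open questions.

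## 2 Resource Allocation with Sampled Utilities

The provisioner has $m\ge2$ units of one resource. We regard $m$ as very large, since it measures how finely the resource is divided. WM $i$ has a nondecreasing utility function $u_i:\{0,\dots,m\}\to[0,1]$ with $u_i(0)=0$. A *query* asks for one value $u_i(z)$. An *allocation* is a vector $\mathbf a$ of nonnegative integers with $\sum_i a_i\le m$. For a *profile* $\mathbf u=\langle u_1,\dots,u_n\rangle$, let

$$V(\mathbf a,\mathbf u)=\sum_i u_i(a_i),\qquad OPT(\mathbf u)=\max_{\mathbf a}V(\mathbf a,\mathbf u).$$

A *sample set* $S$ lists points $S_i\supseteq\{0,m\}$ for each WM. Its size is $\sum_i|S_i|$.

**Definition** The *maximum regret* of $\mathbf a$ given $S$ is the largest value of $OPT(\mathbf u')-V(\mathbf a,\mathbf u')$ over profiles $\mathbf u'$ that agree with $\mathbf u$ on $S$. The *minimax regret* of $S$ is the least maximum regret of any allocation [3]. For $k\ge2n$, let $r_k(\mathbf u)$ be the least minimax regret of a sample set of size at most $k$.

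The function $k\mapsto r_k(\mathbf u)$ is the clairvoyant tradeoff between elicitation and decision quality.

A *step* of $u_i$ is a point $z$ with $u_i(z)>u_i(z-1)$. A profile is *two-step* if each function has at most two steps. Samples at $0$, at $m$ and on both sides of each step determine such a function. So with two WMs, $r_{12}=0$ on two-step profiles.

## 3 Modeling Non-cooperative Negotiation as Utility Elicitation

A *mechanism* queries the WMs, adaptively and possibly at random, and then chooses an allocation and payments. The *payoff* of a WM is its expected utility minus its expected payment. The *regret* of the mechanism at $\mathbf u$ is $OPT(\mathbf u)-\mathbb E\,V(\mathbf a,\mathbf u)$ under honest answers.

**Definition** The *gain from lying* at $\mathbf u$ is the most that one WM can add to its payoff by answering according to another utility function, while the others answer honestly. A mechanism is *truthful* (in expectation) if this gain is zero at every profile.

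This includes deterministic, universally truthful and dominant-strategy mechanisms. We impose no participation or budget constraints on payments.

The *cost* of a mechanism is its largest expected number of queries on any profile. Our lower bounds on cost also hold for arbitrary messages, if cost is counted in bits and the allocation is determined by the transcript and public coins.

Hyafil and Boutilier [12] brought regret-based elicitation to strategic agents, with a gain from lying bounded in terms of the regret. Our results limit how far this gain can be reduced. Exact optimization is known to need $\Omega(m)$ bits even under cooperation [16], and the instances that we hide in our perturbations are of that type.

For one resource, earlier lower bounds specific to truthful approximation concern deterministic mechanisms with additional structure [6, 7, 15]. Randomization escapes those bounds [5, 19]. Other separations between truthful and cooperative procedures use many distinct goods, for value queries [8] and for communication [1, 18]. We know of no earlier separation for truthful-in-expectation mechanisms with one resource. Ours is compatible with [5] because our benchmark depends on the instance.

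The proof views payoffs as functions whose gradients are allocation lotteries, as is standard. Potentials common to all agents were studied by Jehiel, Meyer-ter-Vehn and Moldovanu [13]. A general randomized mechanism need not have one. Our main step is to show that an approximate common potential appears after averaging over the height of a large step.

## 4 Truthfulness near Step Functions

In this section $n=2$, and all constants in $O(\cdot)$ are absolute.

### 4.1 Perturbed Step Profiles

It is convenient to think of WM 1 as buying units from WM 2. Put

$$v(z)=u_1(z),\qquad c(z)=u_2(m)-u_2(m-z).$$

The map $u_2\mapsto c$ is a bijection on utility functions that preserves the number of steps. We describe an allocation by $x=a_1$, the amount that WM 1 receives, and $y=m-a_2$, the amount that WM 2 gives up. Feasibility means $x\le y$. The regret at $(v,c)$ is

$$\max_z\,\bigl(v(z)-c(z)\bigr)-\mathbb E\,[v(x)-c(y)].$$

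The maximum is nonnegative, and no outcome has $v(x)-c(y)$ above it.

Fix an integer $J\ge10$ and a real number $0<\delta\le J^{-2}$. Let $F_\delta$ be the set of utility functions bounded by $\delta$, and let $e(z)=\mathbf 1[z\ge1]$. Write $[p,q;f,g]$ for the profile

$$v=pe+f,\qquad c=qe+g.$$

Let $\mathcal P_\delta$ be the set of these profiles with $p,q\in[1/4,3/4]$ and $f,g\in F_\delta$. Up to a perturbation of size $\delta$, WM 1 needs one unit and WM 2 needs all of them.

These profiles are easy for a cooperative provisioner. Sample $u_1$ at $0,1,m$ and $u_2$ at $0,m-1,m$. The better of $\langle0,m\rangle$ and $\langle1,m-1\rangle$ then has maximum regret at most $2\delta$. Hence

$$r_6(\mathbf u)\le2\delta\quad\text{for all }\mathbf u\in\mathcal P_\delta.\tag{1}$$

Set $h=\delta/J^2$ and $D=4\delta$. Let $P$ be uniform on the multiples of $h$ in $[1/3,2/3]$, of which there are at least $1/(4h)$. Note that $[P-D,P+2D]\subseteq[1/4,3/4]$. Write $\mathbb E_{f,g}$ for expectation over $P$ and over the outcome at $[P+D,P;f,g]$. Finally, let

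$$M(f,g)=\max_{z\ge1}\,\bigl(f(z)-g(z)\bigr).$$

**Theorem 1** *There is an absolute integer $C\ge5$ with the following property. Suppose that a mechanism has*

*(i) regret at most $J^{-2}$ on $\mathcal P_\delta$;*

*(ii) regret at most $\eta=\delta/(J\ln J)$ on the two-step profiles in $\mathcal P_\delta$; and*

*(iii) gain from lying at most $\lambda=\delta/J^4$ on $\mathcal P_\delta$.*

*Then for all $f,g\in F_\delta$,*

$$\mathbb E_{f,g}\,[f(x)-g(x)]\ \ge\ M(f,g)-C\delta/J.$$

Since $\delta$ may be arbitrarily small, condition (i) by itself allows the mechanism to ignore $f$ and $g$. The theorem says that it must nevertheless optimize them to within a fraction $C/J$ of their scale.

The idea is to study the threshold in $p-q$ at which trade begins. Disagreement about whether trade occurs would waste a large step, so the two WMs must face nearly the same threshold. This threshold therefore serves as a potential for both. Step functions bound the potential from below, and feasibility bounds it from above. We assume (i)–(iii) for the rest of this section.

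### 4.2 A Common Potential

Let $U_1$ be the honest payoff of WM 1, and let $U_2$ be that of WM 2 less $u_2(m)$. For profiles in $\mathcal P_\delta$, condition (iii) gives

$$U_1(v',c)\ge U_1(v,c)+\mathbb E\,[(v'-v)(x)]-\lambda,\tag{2}$$

$$U_2(v,c')\ge U_2(v,c)-\mathbb E\,[(c'-c)(y)]-\lambda,\tag{3}$$

where the expectations are over the outcome at $(v,c)$. For given $f,g$, let $X(p,q)=\Pr[x\ge1]$ and $Y(p,q)=\Pr[y\ge1]$ at $[p,q;f,g]$.

**Lemma 1** *On $\mathcal P_\delta$ we have $0\le Y-X\le4/J^2$. If $q=p+D$, then $X\le Y\le\theta$, where $\theta=(4\eta+6\lambda)/\delta+8/J^2$.*

Note that $\theta<1$ and $\theta=O(1/J)$.

*Proof.* Since $x\le y$, the difference $Y-X$ is the probability that $x=0<y$. This event loses at least $q\ge1/4$, so (i) gives the first claim.

For the second, start at $[p+2\delta,p+3\delta;0,0]$. An outcome with $x\ge1$ loses $\delta$ there, so $\Pr[x\ge1]\le\eta/\delta$ by (ii).

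Now replace $v'=(p+2\delta)e$ by $v=pe+f$. Apply (2) in both directions and add. The expectation of $(v'-v)(x)$ at the new profile is at most its expectation at the old one plus $2\lambda$. Since $\delta e\le v'-v\le2\delta e$, the new profile has $\Pr[x\ge1]\le(2\eta+2\lambda)/\delta$. By the first claim, it has

$$\Pr[y\ge1]\le(2\eta+2\lambda)/\delta+4/J^2.$$

Finally, replace $c'=(p+3\delta)e$ by $c=(p+4\delta)e+g$. Here $\delta e\le c-c'\le2\delta e$. The same argument with (3) shows that $\Pr[y\ge1]$ becomes at most twice its previous value plus $2\lambda/\delta$. ∎

Let $I$ be the set of the $8J^2$ multiples of $h$ in $(-D,D]$. Define

$$\begin{aligned}
\Phi(f,g)&=h\sum_{\sigma\in I}\mathbb E_P\,X(P+\sigma,P),\\
\Phi_1(f,g)&=\mathbb E_P\bigl(U_1[P+D,P;f,g]-U_1[P-D,P;f,g]\bigr),\\
\Phi_2(f,g)&=\mathbb E_P\bigl(U_2[P+D,P;f,g]-U_2[P+D,P+2D;f,g]\bigr).
\end{aligned}$$

**Lemma 2** *Both $\Phi_1$ and $\Phi_2$ are within $O(h)$ of $\Phi$ on $F_\delta\times F_\delta$.*

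*Proof.* Suppress $f$ and $g$. By (2),

$$hX(p-h,q)-\lambda\ \le\ U_1[p,q]-U_1[p-h,q]\ \le\ hX(p,q)+\lambda.$$

Take $q=P$ and sum over $p=P+\sigma$ for $\sigma\in I$. The two sums of terms $hX$ differ by at most $h$, and $8J^2\lambda=8h$. Hence $|\Phi_1-\Phi|\le9h$.

Similarly, (3) gives

$$hY(p,q+h)-\lambda\ \le\ U_2[p,q]-U_2[p,q+h]\ \le\ hY(p,q)+\lambda,$$

so $\Phi_2$ is within $9h$ of

$$h\sum_{\sigma\in I}\mathbb E_P\,Y(P+D,\,P+D-\sigma).$$

By Lemma 1, replacing $Y$ by $X$ changes this by at most $2D\cdot4/J^2=32h$. The term for $\sigma$ is then $X(P'+\sigma,P')$, where $P'=P+D-\sigma$. The variable $P'$ is $P$ shifted by at most $2D/h$ grid points, so their total variation distance is at most $8D$. Replacing $P'$ by $P$ changes the whole expression by at most $16D^2=256\delta^2\le256h$, and the result is $\Phi$. ∎

**Lemma 3** *For $f,f',g,g'\in F_\delta$,*

$$\begin{aligned}
\Phi_1(f',g)&\ge\Phi_1(f,g)+\mathbb E_{f,g}[(f'-f)(x)]-\theta\|f'-f\|_\infty-2\lambda,\\
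\Phi_2(f,g')&\ge\Phi_2(f,g)-\mathbb E_{f,g}[(g'-g)(y)]-\theta\|g'-g\|_\infty-2\lambda.
\end{aligned}$$

*Proof.* Apply (2) to the first term of $\Phi_1$. Its second term has $q=p+D$, so there $x=0$ with probability at least $1-\theta$, under either $f$ or $f'$. Since $f(0)=f'(0)$, inequality (2) shows that replacing $f$ by $f'$ raises the second term by at most $\theta\|f'-f\|_\infty+\lambda$. This proves the first inequality. The second follows in the same way from (3) and $Y\le\theta$. ∎

### 4.3 Computing the Potential

We first evaluate $\Phi$ where the mechanism is known to be accurate.

**Lemma 4** *If the profiles $[p,q;f,g]\in\mathcal P_\delta$ are two-step, then $|\Phi(f,g)-D-M(f,g)|=O(\delta/J)$.*

*Proof.* Write $M=M(f,g)\in[-\delta,\delta]$ and $\sigma=p-q$. If $\sigma+M<0$, every outcome with $x\ge1$ loses at least $|\sigma+M|$. If $\sigma+M>0$, every outcome with $x=0$ loses at least $\sigma+M$. By (ii),

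$$\bigl|X(p,q)-\mathbf 1[\sigma>-M]\bigr|\le\min\{1,\ \eta/|\sigma+M|\}.$$

The indicator contributes $D+M$ to $\Phi$, up to an error of $h$. Since $|\sigma+M|\le5\delta$ on $I$, the remaining error is at most

$$2h+2\int_0^{5\delta}\min\{1,\eta/t\}\,dt=2h+2\eta\bigl(1+\ln(5\delta/\eta)\bigr)=O(\delta/J).\qquad∎$$

The next lemma reaches arbitrary perturbations. Raising value and cost by the same function cannot appreciably raise the potential, because WM 1 never receives more than WM 2 gives up.

**Lemma 5** *For every $g\in F_\delta$, we have $\Phi(g,g)\le D+O(\delta/J)$.*

*Proof.* Let $K=J^2$. For integers $0\le j,k\le K$, put

$$\varphi_i(j,k)=\Phi_i(jg/K,\ kg/K),\qquad \alpha(j,k)=\mathbb E_{jg/K,\,kg/K}\,[g(x)]\in[0,\delta].$$

Apply Lemma 3 with base point $(j,k)$, and use $g(y)\ge g(x)$:

$$\varphi_1(j,k)-\varphi_1(j-1,k)\le\frac{\alpha(j,k)+\theta\delta}{K}+2\lambda,\tag{4}$$

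$$\varphi_2(j,k)-\varphi_2(j,k-1)\le\frac{-\alpha(j,k)+\theta\delta}{K}+2\lambda.\tag{5}$$

Along a single staircase path, the terms in $\alpha$ would be evaluated at different points and need not cancel. We therefore move a whole box. For a function $\psi$ on the grid, let $\bar\psi(j,k)$ be its average over

$$\{j,\dots,j+J-1\}\times\{k,\dots,k+J-1\}.$$

Shifting a box by one in the second coordinate replaces one of its $J$ rows. This changes $\bar\alpha$ by at most $\delta/J$. By Lemma 2, it changes $\bar\varphi_1-\bar\varphi_2$ by $O(h/J)$.

Move the box from $(j-1,j-1)$ to $(j,j-1)$ using (4), and then to $(j,j)$ using (5). We obtain

$$\bar\varphi_1(j,j)-\bar\varphi_1(j-1,j-1)\le\frac{\bar\alpha(j,j-1)-\bar\alpha(j,j)+2\theta\delta}{K}+4\lambda+O(h/J)\le O(\delta/J^3).$$

Sum this over $1\le j\le K-J+1$. The average of $\varphi_1$ over the last box, which contains $(K,K)$, exceeds its average over the first, which contains $(0,0)$, by at most $O(\delta/J)$.

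Lemma 3, applied in both directions, gives $|\Phi_1(f',g)-\Phi_1(f,g)|\le2\|f'-f\|_\infty+2\lambda$. The same holds for $\Phi_2$ in its second argument. Together with Lemma 2, this shows that $\varphi_1$ varies by $O(\delta J/K+h)=O(\delta/J)$ within a box.

Hence $\Phi(g,g)\le\Phi(0,0)+O(\delta/J)$. Lemma 4 with $f=g=0$ finishes the proof. ∎

*Proof of Theorem 1.* Let $z\ge1$ attain $M(f,g)$. Let $f^*$ equal $0$ below $z$ and $f(z)$ from $z$ on. Let $g^*$ equal $0$ at $0$, $g(z)$ on $\{1,\dots,z\}$, and $\delta$ above $z$. Then $f^*\le f$, $g^*\ge g$ and $M(f^*,g^*)=M(f,g)$. The profiles $[p,q;f^*,g^*]$ are two-step.

By Lemma 2, both inequalities of Lemma 3 hold for $\Phi$ with error $O(\delta/J)$. So, up to that error, $\Phi$ is nondecreasing in its first argument and nonincreasing in its second. With Lemma 4, this gives

$$\Phi(f,g)\ \ge\ \Phi(f^*,g^*)-O(\delta/J)\ \ge\ D+M(f,g)-O(\delta/J).$$

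Now take $f'=g$ in the first inequality of Lemma 3, and apply Lemma 5:

$$\mathbb E_{f,g}[(f-g)(x)]\ \ge\ \Phi(f,g)-\Phi(g,g)-O(\delta/J)\ \ge\ M(f,g)-O(\delta/J).\qquad∎$$

## 5 Lower Bounds on Elicitation

We use one published result [14, 17]. Suppose two parties hold sets $A,B\subseteq\{1,\dots,N\}$ and share random coins. Any protocol that decides whether $A\cap B=\emptyset$, with error at most $1/3$ on every input, uses $\Omega(N)$ bits in the worst case.

For $N\le m$, define $f_A,g_B\in F_\delta$ on $1\le z\le N$ by

$$f_A(z)=\frac{\delta\,(z+\mathbf 1[z\in A])}{N+1},\qquad g_B(z)=\frac{\delta\,(z+\mathbf 1[z\notin B])}{N+1}.$$

Both functions equal $0$ at $0$ and $\delta$ above $N$. The difference $f_A-g_B$ equals $\delta/(N+1)$ on $A\cap B$ and is nonpositive elsewhere. We call the profiles $[P+D,P;f_A,g_B]$ *needle profiles*.

**Lemma 6** *There is an absolute $b_0>0$ with the following property. Let $1\le N\le m$, $J=2C(N+1)$ and $0<\delta\le J^{-2}$. If a mechanism satisfies (i)–(iii) and uses at most $Q$ expected queries, or bits, on every needle profile, then $Q+1\ge b_0N$.*

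*Proof.* The parties draw $P$ publicly and simulate the mechanism, each playing one WM. Given $P$, the answer to a query is determined by at most two bits of the answering party's set.

If $A\cap B\ne\emptyset$, Theorem 1 gives $\mathbb E[(f_A-g_B)(x)]\ge\delta/(2(N+1))$. Thus $x\in A\cap B$ with probability at least $1/2$. Abandon the run if it would exceed $4Q$ queries or bits. By Markov's inequality, it still succeeds with probability at least $1/4$. Two more bits test whether $x\in A\cap B$. Four independent runs therefore decide disjointness with error below $1/3$, using $O(Q+1)$ bits. ∎

### 5.1 A Fixed Budget

**Theorem 2** *There is an absolute $b>0$ such that the following holds for every mechanism for two WMs with cost at most $Q$, where $1\le Q\le bm$. For each $0<\delta\le b/Q^2$, at least one of these occurs:*

*(a) the regret is at least $b/Q^2$ at some profile in $\mathcal P_\delta$;*

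*(b) the regret is at least $b\delta/(Q\ln 2Q)$ at some two-step profile;*

*(c) the gain from lying is at least $b\delta/Q^4$ at some profile in $\mathcal P_\delta$.*

*Proof.* Let $N=\lceil3Q/b_0\rceil$ and $J=2C(N+1)=\Theta(Q)$. For small enough $b$ we have $N\le m$ and $\delta\le J^{-2}$. Since $Q+1<b_0N$, Lemma 6 shows that one of (i)–(iii) fails. These failures give (a), (b) and (c) respectively, again for small enough $b$. ∎

The bound in (a) does not shrink with $\delta$. So a truthful mechanism of this cost that is exact on two-step profiles has regret $\Omega(1/Q^2)$ arbitrarily close to them.

**Corollary 1** *Let $n\ge2$ and $k\ge2n+8$. Let $\omega\ge0$ be a nondecreasing function, possibly depending on $m$, with $\omega(t)\to0$ as $t\to0$. Suppose a mechanism has regret at most $\omega(r_k(\mathbf u))$ at every profile. If it is truthful, its cost is $\Omega(m)$. If instead its gain from lying is everywhere at most $r_k(\mathbf u)/R$, its cost is $\Omega(\min\{m,R^{1/4}\})$.*

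*Proof.* Give all but two WMs zero utility, and treat any units they receive as discarded. This yields a mechanism for two WMs. Each idle WM adds two points to a sample set. So $r_k=0$ on the two-step profiles, and $r_k\le2\delta$ on $\mathcal P_\delta$ by (1).

Suppose the cost is at most $Q$, with $1\le Q\le bm$. Case (b) is impossible since $\omega(0)=0$. Case (a) is impossible once $\delta$ is so small that $\omega(2\delta)<b/Q^2$. Hence (c) holds. This rules out truthfulness, and under the weaker hypothesis it gives $2\delta/R\ge b\delta/Q^4$. ∎

For fixed $n$ the query bound $\Omega(m)$ is tight. The provisioner can read every curve, optimize exactly and use Groves payments [11].

### 5.2 A Price per Query

Suppose each query costs the provisioner $\kappa$. The clairvoyant loss is

$$\beta_\kappa(\mathbf u)=\min_{k\ge2n}\,\bigl(r_k(\mathbf u)+\kappa k\bigr).$$

A mechanism is *$\rho$-competitive at price $\kappa$* if, at every profile, its regret plus $\kappa$ times its expected number of queries is at most $\rho\,\beta_\kappa(\mathbf u)$. Such a mechanism need not be exact anywhere.

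**Theorem 3** *Fix $n\ge2$. If a truthful mechanism is $\rho$-competitive at some price $0<\kappa\le m^{-4}$, then $\rho=\Omega\bigl((m/\log m)^{1/3}\bigr)$.*

*Proof.* We may assume that $m$ is large and $1\le\rho\le m^{1/3}$. Make all but two WMs idle, and set

$$N=m,\qquad J=2C(m+1),\qquad \delta=(2n+8)\,\rho\kappa\,J\ln J.$$

Then $\delta=O(m^{-8/3}\log m)$, so $\delta\le J^{-2}$. Reading all curves gives $\beta_\kappa\le\kappa n(m+1)$, so the regret is always at most $\rho\kappa n(m+1)\le J^{-2}$. On two-step profiles it is at most $(2n+8)\rho\kappa=\delta/(J\ln J)$. Thus (i)–(iii) hold. By Lemma 6, some needle profile $\mathbf u$ takes $\Omega(m)$ expected queries.

This profile is much cheaper for the clairvoyant. Let

$$\ell=\lceil\sqrt{\delta/\kappa}\,\rceil=O(\sqrt{\rho m\log m}),$$

so that $\ell\le m$. Sample $v$ and $c$ at $0$, $1$, $m$ and the multiples of $\lceil m/\ell\rceil$. These $O(\ell)$ samples determine every utility value to within $3\delta/\ell$. An optimal allocation for $\mathbf u$ then has maximum regret at most $12\delta/\ell$. Hence $\beta_\kappa(\mathbf u)=O(\kappa\ell)$.

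Competitiveness at $\mathbf u$ now requires $\rho\sqrt{\rho m\log m}=\Omega(m)$, which is the claim. ∎

## 6 Elicitation Strategies

One procedure gives all the remaining entries of the table. Like the heuristic of [3], it halves the bins of a witness allocation. To obtain truthfulness, it exactly optimizes an objective that favors round numbers, an idea from [5, 19]. The comparison with a best sample set is in the spirit of witness-set algorithms [4, 9] and of instance-dependent analyses of certified optimization and approximation [2, 10].

Let $H=\lceil\log_2(m+1)\rceil$, and let $\pi(z)\le H$ be the number of ones in the binary expansion of $z$. For a penalty $\mu\ge0$, define

$$W(\mathbf a)=V(\mathbf a,\mathbf u)-\mu\sum_i\pi(a_i).$$

A *bin* of level $j\le H$ is an integer interval $[l,l+2^j)$, where $2^j$ divides $l$ and $l\le m$. Its *top* is $r=\min\{l+2^j,m\}$. For WM $i$, its *height* is $u_i(r)-u_i(l)$ if $j\ge1$, and $0$ if $j=0$. The bin is *open* if its height exceeds $\mu$. Its *score* is

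$$u_i(l)-\mu\pi(l)+\max\{\text{height}-\mu,\ 0\}.$$

Every $z>l$ in the bin has $\pi(z)\ge\pi(l)+1$. So the score bounds $u_i(z)-\mu\pi(z)$ from above for all $z\le m$ in the bin.

Each WM starts with the single bin $[0,2^H)$ and samples at $0$ and $m$. A round has three steps.

1. Choose one current bin per WM, with left ends summing to at most $m$, so as to maximize the total score. These are the *witness bins*.
2. If no witness bin is open, return their left ends.
3. Otherwise halve every open witness bin, dropping any half that lies beyond $m$. Each halving takes at most one query.

The total score of the witness bins is at least $\max W$. If none is open, this score equals $W$ at their left ends. The procedure therefore returns an exact maximizer of $W$.

To count queries, fix a sample set $S$ of size at most $k$, and an allocation $\mathbf a^*$ with maximum regret at most $\varepsilon$ given $S$. Let $S_i^+=S_i\cup\{a_i^*\}$. These sets have at most $2k$ points in total.

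Consider only bins of positive level. Call a bin of WM $i$ *marked* if it contains a point of $S_i^+$. There are at most $2kH$ marked bins. For an unmarked bin, let $\tau\ge r$ be the first point of $S_i^+$ to its right. We call $u_i(\tau)-u_i(r)$ the *slack* of the bin.

**Lemma 7** *(a) If no open witness bin is marked, each of them has slack at most $\varepsilon+nH\mu$.*

*(b) For $t>0$, at most $2kH(1+s/t)$ unmarked bins have height above $t$ and slack at most $s$. At most $2kH$ have positive height and zero slack.*

*Proof.* Let $\hat u_i(z)$ be the value of $u_i$ at the first point of $S_i^+$ at or above $z$. The profile $\hat{\mathbf u}$ agrees with $\mathbf u$ on $S$ and at $\mathbf a^*$. Hence

$$OPT(\hat{\mathbf u})\le V(\mathbf a^*,\mathbf u)+\varepsilon\le OPT(\mathbf u)+\varepsilon.$$

A bin that is not open scores at most $\hat u_i(l)$. An open unmarked bin scores at most $\hat u_i(l)$ minus its slack. The left ends of the witness bins form an allocation, and their total score is at least $OPT(\mathbf u)-nH\mu$. So the slacks sum to at most $\varepsilon+nH\mu$, which proves (a).

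For (b), fix the WM, the point $\tau$ and the level. There are at most $2kH$ choices. The corresponding bins are disjoint, and the slack of the leftmost is at least the sum of the heights of the others. Both bounds follow. ∎

We first record the cooperative baseline.

**Proposition 1** *With honest WMs, $O(n^2k\log m)$ queries yield an allocation with maximum regret at most $r_k(\mathbf u)$. At every price $\kappa>0$ there is an $O(n^2\log m)$-competitive strategy.*

*Proof.* Take $\mu=0$ and $\varepsilon=r_k(\mathbf u)$. Call the total height of the witness bins the *gap* of a round. It bounds the maximum regret of their left ends. Keep the allocation with the smallest gap so far.

A round with gap above $\varepsilon$ halves either a marked bin or, by Lemma 7(a), a bin with height above $\varepsilon/n$ and slack at most $\varepsilon$. By Lemma 7(b), there are at most $2kH(n+2)$ such rounds. Each uses at most $n$ queries, which proves the first claim.

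For the second, stop when the smallest gap is at most $\kappa$ times the number of queries made. For every $k$, this happens within $O(n^2kH)+r_k(\mathbf u)/\kappa$ queries. The total loss is at most twice the expense. ∎

Stopping early is what makes this strategy manipulable. If each WM is paid the others' utility, its payoff is $V$. The first strategy of Proposition 1 then has gain from lying at most $r_k(\mathbf u)$, a guarantee of the kind given in [12]. By Corollary 1, a mechanism with the same regret guarantee and polylogarithmic cost can improve this by at most a polylogarithmic factor.

**Theorem 4** *For every $n$ and $m$, there are deterministic truthful mechanisms with the following guarantees.*

*(a) Given $\varepsilon>0$, the regret is always at most $\varepsilon$, and $O(nk\log^2m)$ queries are made whenever $r_k(\mathbf u)\le\varepsilon$. The mechanism does not need to know $k$.*

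*(b) Given $\kappa>0$, the competitive ratio is $O\bigl((nm)^{1/3}\log^{2/3}m+n\log^2m\bigr)$.*

*Proof.* Run the procedure to completion with $\mu>0$. Pay WM $i$ the amount

$$\sum_{j\ne i}u_j(a_j)-\mu\sum_j\pi(a_j),$$

which uses only sampled values. When the others are honest, its payoff is $W(\mathbf a)$. Honest answers maximize $W$ exactly, so the mechanism is truthful. Its regret is at most $nH\mu$.

Suppose $r_k(\mathbf u)\le\varepsilon$. Rounds with a marked open witness bin use at most $2nkH$ queries in total. Every query in the other rounds halves a bin with height above $\mu$ and slack at most $\varepsilon+nH\mu$. By Lemma 7(b), the number of queries is

$$O\bigl(nkH^2+kH\varepsilon/\mu\bigr).\tag{6}$$

Taking $\mu=\varepsilon/(nH)$ proves (a).

For (b), let $k$ attain $\beta=\beta_\kappa(\mathbf u)$, and put $\varepsilon=r_k(\mathbf u)$. Then $\beta\ge\kappa k\ge2n\kappa$ and $\beta\ge2\sqrt{\varepsilon\kappa k}$. The procedure never makes more than $n(m+1)$ queries, so the last term of (6) may be replaced by the geometric mean $\sqrt{nm\cdot kH\varepsilon/\mu}$. Dividing regret plus expense by $\beta$ gives

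$$O\Bigl(H\mu/\kappa+nH^2+\sqrt{nmH\kappa/\mu}\Bigr).$$

Take $\mu=\kappa\,(nm/H)^{1/3}$. ∎

## 7 Concluding Remarks

For a fixed number of WMs and one resource, we have determined the cost of truthful incremental elicitation up to logarithmic factors in three formulations. A truthful provisioner can adapt its effort to the instance once it has committed to a tolerance. It cannot cheaply adapt its accuracy to the instance, as a cooperative provisioner can. This gives a precise form to the distinction that Boutilier et al. [3] drew between cooperative negotiation and economic mechanisms.

Several questions remain. We do not know the best exponents of $Q$ in Theorem 2, or whether the dependence on $n$ in Theorem 4 is necessary. The mechanisms of Theorem 4 subsidize the WMs, and we have not studied the extra elicitation needed to avoid a deficit while ensuring participation. Finally, our proof uses incentive constraints against each fixed utility function of the other WM. It would be useful to know whether Bayesian incentives under independent priors restore the cooperative tradeoff.
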